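# Dynamic Optimistic OCO with Delay and Memory via a Single Gradient-Descent Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdullah, Iosifidis, Elayoubi and Chahed recently bounded the dynamic regret of optimistic online convex optimization with delay $m$, and derived from this their guarantees for constrained problems with memory. We give an elementary proof of a stronger bound. It uses one lemma on gradient descent without delay, applied first on the decision set and then on the interval $[0,1]$. For unknown path length $P_T$ and total squared prediction error $E_T$, the regret is at most $5\sqrt{(m+1)D(D+P_T)E_T}$, where $D$ is the diameter. This lowers the delay factor from $(m+1)^{3/2}$ to the optimal $(m+1)^{1/2}$ and removes the dependence on the number of base learners. The results for constraints and memory follow with improved dependence on $m$. Our learner is simpler than the original one, whose guarantee we also prove by a separate short argument. No external regret bound is used.

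## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly commits to a decision $x_t\in\mathcal X$ before seeing a convex loss. Universal dynamic regret compares its losses with those of an arbitrary sequence $u_1,\dots,u_T$, whose difficulty is measured by its path length $P_T$. An optimistic learner also receives untrusted predictions of the gradients, and its regret should scale with their total squared error $E_T$.

In constrained OCO with memory (COCO-M), losses and constraints depend on the last $m+1$ decisions, and the learner must also limit its cumulative constraint violation (CCV). Abdullah et al. [1] reduce this problem to optimistic OCO with delay $m$. All their guarantees rest on their Theorem 1, which gives a learner that does not know $P_T$ and has regret

$$
\mathcal O\Big((m+1)^{3/2}\big(1+\sqrt{1+\log N}+\sqrt{1+P_T}\big)\sqrt{E_T}\Big), \tag{1}
$$

where $N=\Theta(\log T)$ is the number of base learners.

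**Prior Work.** The proof in [1] extends the delay-as-optimism framework of Flaspohler et al. [2]. It derives a dynamic bound with Huber penalties, transfers it to delayed feedback, and controls a cross term between prediction errors and comparator movement. It imports from [2] a delayed tuning lemma and a separate theorem for its entropic meta-learner. We know of no other proof of (1).

Our ingredients are classical: optimistic Online Gradient Descent (OGD) [3, 4, 5], a geometric grid of step sizes [6], aggregation of learners two at a time [7, 8], and interleaving copies of a learner to absorb delay [9, 10, 11]. Appendix A gives detailed attributions.

**Contributions.** We arrange these ingredients so that only one regret analysis is needed.

- We prove a strengthening of (1) in about a page (Theorem 1 and Appendices B.1–B.3). The proof needs no Huber penalty, delayed tuning, cross term or entropic regularizer.
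- We deduce the constraint and memory guarantees of [1], with smaller powers of $m+1$ (Theorems 2 and 3, Corollary 1).
- Since [1] states (1) for a particular learner, we also prove it for that learner (Proposition 1). Nothing else depends on this result.

## 2 Background & Preliminaries

**Notation.** Throughout, $k:=m+1$, $T\ge\max\{2,m\}$, and $\|\cdot\|$ is the Euclidean norm. We write $x_{t-m}^t=(x_{t-m},\dots,x_t)$, $a_{r:s}=\sum_{t=r}^s a_t$ and $z^+=\max\{z,0\}$. The symbol $\nabla$ denotes a chosen subgradient. As in [1], $\mathcal O(\cdot)$ hides dependence on the constants $D$ and $G$ below.

**Metrics & Benchmarks.** Losses and constraints $f_t,g_t:\mathcal X^{k}\to\mathbb R$ are revealed at the end of rounds $t=m,\dots,T$, with $x_0=u_0=0$. A comparator is *feasible* if $g_t(u_{t-m}^t)\le0$ for all such $t$. Define

$$
\mathcal R_T(f)=\sum_{t=m}^T\big(f_t(x_{t-m}^t)-f_t(u_{t-m}^t)\big),\qquad
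Q_t=\sum_{r=m}^t g_r^+(x_{r-m}^r),\qquad
P_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.
$$

The CCV is $Q_T$, and $Q_t=0$ for $t<m$.

**Delay & Optimism.** In the delayed linear problem, the learner sees a hint $\tilde h_t$ and plays $x_t$. It receives the loss vector $h_t$ at the end of round $t+m$. We put

$$
\varepsilon_t=h_t-\tilde h_t,\qquad E_T=\sum_{t=1}^T\|\varepsilon_t\|^2 .
$$

Its regret is $\sum_t\langle h_t,x_t-u_t\rangle$. This bounds the regret on any convex losses that have subgradients $h_t$ at $x_t$.

**Gradient Steps.** For a compact convex set $K$, a point $y\in K$ and $\eta\ge0$, let $\operatorname{step}(y,v,\eta)$ be any minimizer of $\langle v,z\rangle+\frac\eta2\|z-y\|^2$ over $z\in K$. For $\eta>0$ it is the projection of $y-v/\eta$ onto $K$. The minimizer $z$ satisfies $\langle v+\eta(z-y),u-z\rangle\ge0$ for all $u\in K$, that is,

$$
\langle v,z-u\rangle\le\frac\eta2\Big(\|y-u\|^2-\|z-u\|^2-\|z-y\|^2\Big). \tag{2}
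$$

We keep the assumptions of [1]. Section 3 needs only the first.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter $D>0$.

**Assumption 2.** The functions $f_t,g_t$ are jointly convex, and $|f_t|,|g_t|\le G$.

**Assumption 3.** Their subgradients, true or predicted, have norm at most $G$.

**Roadmap.** Section 3 treats delay, Section 4 adds constraints, and Section 5 adds memory. Their proofs are in Appendices B, C and D.

## 3 Dynamic Optimistic Learning with Delay

We start without delay. The learner $\mathrm{OGD}(K,\rho)$, with scale $\rho>0$, begins with any $y_0\in K$ and $\eta_0=0$. In round $t$ it plays $x_t$, observes $h_t$, and updates $\eta_t$ and $y_t$:

$$
x_t=\operatorname{step}(y_{t-1},\tilde h_t,\eta_{t-1}),\qquad
\eta_t=\frac1\rho\Big(\sum_{s\le t}\|\varepsilon_s\|^2\Big)^{1/2},\qquad
y_t=\operatorname{step}(y_{t-1},h_t,\eta_t). \tag{3}
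$$

**Lemma 1 (Optimistic OGD).** *Let $K$ have diameter $D$. On any run with total squared error $E$, the regret of $\mathrm{OGD}(K,\rho)$ against any sequence in $K$ of path length at most $P$ is at most*

$$
\Big(\frac{D(D+P)}{\rho}+\rho\Big)\sqrt E .
$$

The lemma holds for every realized sequence, so losses and hints may depend on the plays of this or other learners.

The best scale depends on $P$. We therefore run several scales and merge them one at a time, learning each mixing weight with the same update (3).

> **Algorithm: Chain-OGD.** Let $J=\lceil\frac12\log_2T\rceil$ and $\rho_i=2^iD$.
>
> A *chain* consists of base learners $\mathrm{OGD}(\mathcal X,\rho_i)$ for $1\le i\le J$ and mixers $\mathrm{OGD}([0,1],1)$ for $1\le i<J$. Keep $k$ independent chains. Round $t$ is served by chain $t\bmod k$, as follows.
>
> 1. Give $\tilde h_t$ to the base learners and collect their plays $x_t^{1},\dots,x_t^{J}$. Set $z_t^J=x_t^J$.
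> 2. For $i=J-1,\dots,1$, give mixer $i$ the hint $\langle\tilde h_t,z_t^{i+1}-x_t^i\rangle$, collect its play $w_t^i$, and set $z_t^i=x_t^i+w_t^i(z_t^{i+1}-x_t^i)$.
> 3. Play $x_t=z_t^1$.
> 4. When $h_t$ arrives, give it to the base learners, and give $\langle h_t,z_t^{i+1}-x_t^i\rangle$ to mixer $i$.

**Lemma 2 (One chain).** *On any undelayed run of at most $T$ rounds with total squared error $E$, a chain has regret at most $5\sqrt{D(D+P)E}$ against every sequence in $\mathcal X$ of path length $P$.*

**Theorem 1 (Delayed optimistic dynamic regret).** *For all losses and hints, and simultaneously for all $u_1,\dots,u_T\in\mathcal X$, Chain-OGD satisfies*

$$
\sum_{t=1}^T\langle h_t,x_t-u_t\rangle\le A\sqrt{E_T},\qquad A:=5\sqrt{(m+1)\,D\,(D+P_T)} . \tag{4}
$$

*Proof outline.* By Lemma 1, each mixer loses at most $2D\sqrt E$ against either of its inputs. Reaching base learner $i$ thus costs $2iD\sqrt E\le\rho_i\sqrt E$, a term already present in that learner's own bound. Each chain receives its feedback before its next turn, so it experiences no delay. Summing over the chains costs a factor $\sqrt k$.

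**Discussion.** Bound (4) implies (1). With zero hints and $\|h_t\|\le G$, it gives $\mathcal O(\sqrt{kT(1+P_T)})$. This matches the lower bound of Wan et al. [12] in the nontrivial range $k(1+P_T)=\mathcal O(T)$.

The authors of [1] avoid interleaving because of its computational cost and because each copy sees only part of the data. Here, one chain plays and one is updated in each round, which takes $2J$ steps over $\mathcal X$ regardless of $m$. Storage is $\mathcal O(kJd)$, the same order as the window of base-learner decisions kept in [1]. The data are indeed split, and (4) accounts for this. For the learner that does not split them, Appendix B.4 proves the following.

**Proposition 1.** *The meta-learning algorithm analyzed in [1], which is restated in Appendix B.4, satisfies (1).*

## 4 Handling Adversarial Constraints

In this section $f_t$ and $g_t$ depend only on $x_{t-m}$. Let $\Phi$ be convex, differentiable and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$. We use the surrogate of [1], with its trade-off parameter absorbed into $\Phi$:

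$$
L_t=f_t+\Phi'(Q_{t-k})\,g_t^+ . \tag{5}
$$

Run Chain-OGD on $h_s=\nabla f_{s+m}(x_s)+\Phi'(Q_{s-1})\nabla g_{s+m}^+(x_s)$. The multiplier is known before round $s$, so we form $\tilde h_s$ by replacing the two gradients with their predictions. For $s>T-m$, both vectors are zero.

Let $E_T(f)$ and $E_T(g^+)$ be the total squared errors of the two predictions. Each is at most $4G^2T$. Convexity, Theorem 1 and Minkowski's inequality give

$$
\mathcal R_T(L)\le A\Big(\sqrt{E_T(f)}+\Phi'(Q_T)\sqrt{E_T(g^+)}\Big). \tag{6}
$$

The penalties below are tuned with a number $\bar E\ge E_T(g^+)$. The statements in [1] correspond to $\bar E=E_T(g^+)$. Put $B:=A\sqrt{\bar E}+kG$.

**Lemma 3 (Penalty inequality, after [1, 20]).** *For every feasible comparator,*

$$
\Phi(Q_T)+\mathcal R_T(f)\le A\sqrt{E_T(f)}+B\,\Phi'(Q_T). \tag{7}
$$

### 4.1 Unknown Path Length

**Theorem 2.** *Take $\Phi(Q)=Q^2/V$ with $V=\sqrt{k\bar E}+k$. For every feasible comparator,*

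$$
\begin{aligned}
\mathcal R_T(f)&\le\mathcal O\Big(\sqrt{k(1+P_T)E_T(f)}+(1+P_T)\sqrt{k\bar E}+k\Big),\\
Q_T&\le\mathcal O\Big(\sqrt{k(1+P_T)\bar E}+k^{3/4}\bar E^{1/4}\sqrt T+k\sqrt T\Big).
\end{aligned}
$$

**Discussion.** With $\bar E=E_T(g^+)$, this implies [1, Theorem 2]. The regret bound there has $k^{3/2}$ where ours has $k^{1/2}$. The CCV bound there is at least of order $k^{3/2}\sqrt{(1+P_T)T}\,\bar E^{1/4}+k^{5/4}\sqrt T$, which dominates ours because $\bar E=\mathcal O(kT)$.

### 4.2 Known Path Length

**Theorem 3.** *Suppose $P_T$ is known, and take $\Phi(Q)=e^{Q/(2B)}-1$. For every feasible comparator with that path length,*

$$
\mathcal R_T(f)\le5\sqrt{kD(D+P_T)E_T(f)}+\tfrac12,\qquad
Q_T\le\mathcal O\Big(\big(\sqrt{k(1+P_T)\bar E}+kG\big)\log T\Big).
$$

**Discussion.** This is [1, Theorem 3] with $k^{1/2}$ in place of $k^{3/2}$. The proof there also yields an additive constant in the regret, which its statement suppresses.

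## 5 From Delay to Memory

Now let $f_t$ and $g_t$ depend on the whole window $x_{t-m}^t$, and keep the surrogate (5). We use the credit gradients of [1]:

$$
h_s=\sum_{t\in I_s}\nabla_{x_s}L_t(x_{t-m}^t),\qquad I_s=\{s,\dots,s+m\}\cap\{m,\dots,T\}.
$$

For each function, true or predicted, the blocks $\nabla_{x_s}$ come from one joint subgradient. The vector $h_s$ is known by the end of round $s+m$. Its multipliers are known before round $s$, since $t-k\le s-1$ on $I_s$. We again form $\tilde h_s$ by substituting predicted gradients.

Let $\Delta^f_{t,s}$ and $\Delta^g_{t,s}$ be the errors in the predictions of $\nabla_{x_s}f_t$ and $\nabla_{x_s}g_t^+$. The error measures of [1] are

$$
E_T^{\rm mem}(f)=\sum_{s=1}^T\Big\|\sum_{t\in I_s}\Delta^f_{t,s}\Big\|^2,\qquad
E_T^{\rm mem}(g^+)=\sum_{s=1}^T\max_{r\in I_s}\Big\|\sum_{t\in I_s,\ t\ge r}\Delta^g_{t,s}\Big\|^2 .
$$

**Corollary 1 (Memory).** *Run Chain-OGD on the credit gradients. Without constraints, $\mathcal R_T(f)\le A\sqrt{E_T^{\rm mem}(f)}$. With constraints, Theorems 2 and 3 hold with $E_T^{\rm mem}$ in place of $E_T$.*

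As in [1], the functions need not be separable.

## 6 Conclusions and Limitations

One inequality for optimistic OGD suffices to track a comparator and to learn the right step size. Together with interleaving, it recovers and sharpens the guarantees of [1].

Interleaving requires a known bound on the delay, and a learner that shares all observations may do better on benign data. Like their counterparts in [1], Theorems 2 and 3 tune the penalty to the constraint prediction error. We do not analyze the doubling trick suggested there to remove this tuning. Our optimality claim concerns only the worst case of Theorem 1.

## A Discussion of Related Work

**Optimism and Dynamic Regret.** The two-step update comes from [3, 4], and Lemma 1 is a variant of the adaptive dynamic bound in [5]. Optimistic ensembles for unknown path length, without delay, appear in [13, 14, 15]. They place an experts algorithm above the base learners, so a proof of (1) through them would need a second regret analysis. In Lemma 2, the base learner's own bound does that job.

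**Aggregation.** The geometric grid is from [6]. So is the idea of paying for a learner's index rather than for the size of the grid, achieved there by a nonuniform prior. Sequential pairwise aggregation appears in [7] and is applied to OGD learners in [8], with the Discounted-Normal-Predictor as the combiner. For our purpose OGD on $[0,1]$ is enough, and it inherits the dependence on prediction errors automatically.

**Delay.** Interleaving is due to [9] and was generalized in [10]. Its dynamic regret was analyzed in [11] for worst-case bounds; see also the discussion in [12]. Appendix B.3 is that argument with prediction errors in place of round counts. The methods of [12, 16] handle variable delays without copies, but do not use predictions.

**Constraints and Memory.** The penalty method follows [17], with optimistic, dynamic and memory versions in [18], [19] and [20]. The credit gradients and memory error measures belong to [1]. Appendices C and D are condensed versions of the reductions in [1], applied to our Theorem 1.

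## B Proofs of Section 3

### B.1 Proof of Lemma 1

Let the run have $n$ rounds. We bound the regret of the points $y_t$, and then the cost of playing $x_t$ instead.

**Step 1: The points $y_t$.** Let $0=\eta_0\le\eta_1\le\cdots$, and let $y_t=\operatorname{step}(y_{t-1},v_t,\eta_t)$ for arbitrary vectors $v_t$. All distances in $K$ are at most $D$, so

$$
\eta_t\|y_{t-1}-u_t\|^2\le\eta_{t-1}\Big(\|y_{t-1}-u_{t-1}\|^2+2D\|u_t-u_{t-1}\|\Big)+(\eta_t-\eta_{t-1})D^2 ,
$$

where the first term on the right vanishes for $t=1$. Substituting this into (2) and telescoping gives

$$
\sum_{t=1}^n\langle v_t,y_t-u_t\rangle\le\eta_n\Big(\frac{D^2}2+DP\Big)-\sum_{t=1}^n\frac{\eta_t}2\|y_t-y_{t-1}\|^2 . \tag{8}
$$

We use this with $v_t=h_t$.

**Step 2: From $y_t$ to $x_t$.** Inequality (2) for the step defining $x_t$, with $u=y_t$, gives

$$
\langle\tilde h_t,x_t-y_t\rangle\le\frac{\eta_{t-1}}2\Big(\|y_t-y_{t-1}\|^2-\|x_t-y_t\|^2\Big).
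$$

By (3), $\|\varepsilon_t\|^2=\rho^2(\eta_t^2-\eta_{t-1}^2)\le2\eta_t\,\rho^2(\eta_t-\eta_{t-1})$. Cauchy–Schwarz and AM–GM therefore give

$$
\langle\varepsilon_t,x_t-y_t\rangle\le\frac{\eta_t}2\|x_t-y_t\|^2+\rho^2(\eta_t-\eta_{t-1}).
$$

Adding the two inequalities, and using $\eta_{t-1}\le\eta_t$ and $\|x_t-y_t\|\le D$, we get

$$
\langle h_t,x_t-y_t\rangle\le\frac{\eta_t}2\|y_t-y_{t-1}\|^2+\Big(\frac{D^2}2+\rho^2\Big)(\eta_t-\eta_{t-1}). \tag{9}
$$

Sum (9) over $t$ and add (8). The movement terms cancel, so the regret is at most $\eta_n(D^2+DP+\rho^2)$. Finally, $\eta_n=\sqrt E/\rho$. We never divided by $\eta_t$, so rounds with $\eta_t=0$ are covered. ∎

### B.2 Proof of Lemma 2

For a sequence $z=(z_t)_t$, write $H(z)=\sum_t\langle h_t,z_t\rangle$. Mixer $i$ receives the losses $c_t=\langle h_t,z_t^{i+1}-x_t^i\rangle$, and

$$
H(z^i)-H(x^i)=\sum_t c_t(w_t^i-0),\qquad H(z^i)-H(z^{i+1})=\sum_t c_t(w_t^i-1).
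$$

These are its regrets against the constants $0$ and $1$. Its hint in round $t$ is off by at most $D\|\varepsilon_t\|$. Lemma 1, with diameter $1$, scale $1$ and path length $0$, yields

$$
H(z^i)\le\min\{H(x^i),H(z^{i+1})\}+2D\sqrt E\qquad(i<J).
$$

Iterating, and recalling that $z^J=x^J$, we obtain $H(z^1)\le H(x^i)+2iD\sqrt E$ for every $i\le J$.

Put $\Lambda=\sqrt{D(D+P)}$. Since $2iD\le2^iD=\rho_i$, Lemma 1 for base learner $i$ gives

$$
H(z^1)-H(u)\le\Big(\frac{\Lambda^2}{\rho_i}+2\rho_i\Big)\sqrt E .
$$

From $P\le D(T-1)$ we have $D\le\Lambda\le D\sqrt T\le\rho_J$. Hence some $i$ satisfies $\Lambda\le\rho_i\le2\Lambda$, and for this $i$ the bracket is at most $5\Lambda$. ∎

### B.3 Proof of Theorem 1

The chain that plays in round $t$ receives $h_t$ at the end of round $t+m$, and next plays in round $t+m+1$. It therefore faces an undelayed problem. By the triangle inequality, the comparator restricted to its rounds has path length at most $P_T$.

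Let $E^{(j)}$ be the total squared error on the rounds of chain $j$, so that $\sum_jE^{(j)}=E_T$. Lemma 2 and Cauchy–Schwarz give

$$
\sum_{t=1}^T\langle h_t,x_t-u_t\rangle\le5\sqrt{D(D+P_T)}\sum_{j=0}^{k-1}\sqrt{E^{(j)}}\le5\sqrt{kD(D+P_T)E_T}.\qquad\blacksquare
$$

### B.4 Proof of Proposition 1

This subsection is not used elsewhere. It keeps the base/meta decomposition of [1], and Steps 1 and 3 shorten arguments from [2]. Step 2 replaces the dynamic delay-as-optimism analysis of [1] by (8) and one summation by parts.

**The learner.** As in the appendix of [1], updates start in round 1, losses and hints outside $\{1,\dots,T\}$ are zero, and the tuning quantities below vanish at nonpositive indices. Given $\alpha>0$ and nonnegative sequences $a_t,e_t,n_t$, define

$$
b_t=\max_{0\le r\le n_t}\Big(e_tr-\frac{r^2}2\Big),\qquad
W_t=\max_{s\le t}a_{s-m:s-1},
$$

$$
S_t=2W_t+\Big(\sum_{s\le t}(a_s^2+2\alpha b_s)\Big)^{1/2},\qquad
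\eta_t=\frac{S_{t-k}}\alpha .
$$

Here $b_t=\operatorname{huber}(e_t,n_t)$, and $\frac12e_t\min\{e_t,n_t\}\le b_t\le\frac12e_t^2$. Put $\bar e_t=\varepsilon_{t-m:t}$, $v_t=\tilde h_t+\varepsilon_{t-k}$ and $\Lambda=\sqrt{D(D+P_T)}$.

- Each of $N$ base learners plays $y_t=\operatorname{step}(y_{t-1},v_t,\eta_t)$, tuned with $e_t=\|\bar e_t\|$, $n_t=\|v_{t+1}\|$ and $a_t=De_t$. Their values of $\alpha$ come from a geometric grid of path lengths, so one of them has $\alpha=\Theta(\Lambda^2)$.
- Let $X_t$ have their plays as columns, and put $M_t=X_t^\top h_t$, $\tilde M_t=X_t^\top\tilde h_t$ and $\psi(w)=\log N+\sum_iw_i\log w_i$. The meta-learner plays $X_tw_t$, where $w_t$ minimizes $\langle M_{1:t-k}+\tilde M_{t-m:t},w\rangle+\eta_t\psi(w)$ over the simplex. It is tuned with $\alpha=\log N$, $e_t=\|M_{t-m:t}-\tilde M_{t-m:t}\|_\infty$, $n_t=\|M_t\|_\infty$ and $a_t=2\min\{e_t,n_t\}$.

The main text and the appendix of [1] specify the meta-learner's $a_t$ and $n_t$ differently. We follow the appendix, which is the version for which [1] proves (1).

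**Step 1: Tuning.** We claim that

$$
0\le\delta_t\le a_t\ \text{ and }\ \eta_t\delta_t\le b_t\ \text{ for all }t\le\tau
\quad\Longrightarrow\quad\delta_{1:\tau}\le S_\tau. \tag{10}
$$

By induction on $\tau$, we may assume $\delta_{1:t-k}\le S_{t-k}=\alpha\eta_t$ for $t\le\tau$. With $\delta_t=0$ for $t\le0$,

$$
\delta_{1:\tau}^2=\sum_{t\le\tau}\delta_t\big(\delta_t+2\delta_{1:t-k}+2\delta_{t-m:t-1}\big)\le\sum_{t\le\tau}(a_t^2+2\alpha b_t)+2W_\tau\delta_{1:\tau}.
$$

Solving this quadratic inequality proves (10). Also, if $a_t\le ce_t$ for all $t$, Cauchy–Schwarz gives

$$
S_T\le\big(3c\sqrt k+\sqrt\alpha\big)\Big(\sum_{t\le T}e_t^2\Big)^{1/2}. \tag{11}
$$

**Step 2: A base learner.** Since $h_t=v_t+\bar e_t-\bar e_{t-1}$, summation by parts and (8) give

$$
\sum_{t=1}^T\langle h_t,y_t-u_t\rangle\le\eta_T\Lambda^2+\sum_{t<T}\delta_t+\Big[\langle\bar e_T,y_T-u_T\rangle+\sum_{t<T}\langle\bar e_t,u_{t+1}-u_t\rangle\Big],
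$$

where $\delta_t=(e_t\sigma_t-\frac12\eta_{t+1}\sigma_t^2)^+$ and $\sigma_t=\|y_{t+1}-y_t\|$.

We have $\sigma_t\le D$, and (2) with $u=y_t$ gives $\eta_{t+1}\sigma_t\le n_t$. Thus $\delta_t\le a_t$ and $\eta_t\delta_t\le\eta_{t+1}\delta_t\le b_t$, so (10) applies.

By Cauchy–Schwarz, $\sum_te_t^2\le k^2E_T$. Since $D^2+\sum_t\|u_{t+1}-u_t\|^2\le\Lambda^2$, the bracket is at most $\Lambda k\sqrt{E_T}$. The regret is therefore at most $(1+\Lambda^2/\alpha)S_T+\Lambda k\sqrt{E_T}$. For the learner with $\alpha=\Theta(\Lambda^2)$, inequality (11) makes this

$$
\mathcal O\big(k(D\sqrt k+\Lambda)\sqrt{E_T}\big).
$$

**Step 3: The meta-learner.** Let $F_t=\langle M_{1:t},\cdot\rangle+\eta_t\psi$, with minimizer $w_t^*$ on the simplex, and let $F_0=0$. Set

$$
\delta_t=\langle M_t,w_t\rangle+\min F_{t-1}-\min F_t .
$$

By telescoping and $0\le\psi\le\alpha$, the regret against any base learner is at most $\delta_{1:T}+\alpha\eta_T$.

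The point $w_t$ minimizes $F_t$ plus a linear function whose coefficient vector has $\ell_\infty$-norm $e_t$. Put $\sigma_t=\|w_t-w_t^*\|_1\le2$. Then $F_t(w_t)-F_t(w_t^*)\le e_t\sigma_t$. Moreover $\eta_t\sigma_t\le e_t$, because $\psi$ is $1$-strongly convex for $\|\cdot\|_1$ (Pinsker's inequality).

Evaluating $\min F_{t-1}\le F_t(w)-\langle M_t,w\rangle$ at $w=w_t$ and at $w=w_t^*$ shows that $\delta_t\le\sigma_t\min\{e_t,n_t\}$. Hence $\delta_t\le a_t$ and $\eta_t\delta_t\le2b_t$. Applying (10) to $\delta_t^+/2$ bounds the regret by $3S_T$.

The columns of $X_t$ have norm at most $D$, so $\sum_te_t^2\le D^2k^2E_T$. By (11), the regret against any base learner is

$$
\mathcal O\big(Dk(\sqrt k+\sqrt{\log N})\sqrt{E_T}\big).
$$

Adding the bound of Step 2 proves (1). ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 3

Let $\gamma_t=Q_t-Q_{t-1}\in[0,G]$. By convexity of $\Phi$,

$$
\Phi(Q_T)\le\sum_{t=m}^T\Phi'(Q_t)\gamma_t
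\le\sum_{t=m}^T\Phi'(Q_{t-k})\gamma_t+G\sum_{t=m}^T\big(\Phi'(Q_t)-\Phi'(Q_{t-k})\big).
$$

Since the comparator is feasible, the first sum on the right equals $\mathcal R_T(L)-\mathcal R_T(f)$. The second sum telescopes to at most $k\Phi'(Q_T)$. Now apply (6). ∎

### C.2 Proof of Theorem 2

We have $A\le5D\sqrt{kT}$, $E_T(f)\le4kG^2T$ and $\mathcal R_T(f)\ge-2GT$. Hence

$$
A\sqrt{E_T(f)}-\mathcal R_T(f)\le C:=(10kD+2)GT. \tag{12}
$$

For $\Phi(Q)=Q^2/V$, completing the square in (7) gives

$$
\frac{(Q_T-B)^2}{V}+\mathcal R_T(f)\le A\sqrt{E_T(f)}+\frac{B^2}V .
$$

Dropping the square proves the regret bound, because

$$
\frac{B^2}V\le\frac{2A^2\bar E+2k^2G^2}{\sqrt{k\bar E}+k}\le50D(D+P_T)\sqrt{k\bar E}+2kG^2 .
$$

Keeping the square and using (12) gives $Q_T\le2B+\sqrt{VC}$. Substituting $B$, $V$ and $C$ gives the CCV bound. ∎

### C.3 Proof of Theorem 3

For $\Phi(Q)=e^{Q/(2B)}-1$, inequality (7) becomes

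$$
\tfrac12e^{Q_T/(2B)}+\mathcal R_T(f)\le A\sqrt{E_T(f)}+1 .
$$

The exponential is at least $1$, which gives the regret bound. By (12), $Q_T\le2B\log(2+2C)$. This is $\mathcal O(B\log T)$ because $k\le T+1$. ∎

## D Proof of Corollary 1

Joint convexity and $x_0=u_0$ give

$$
\mathcal R_T(L)\le\sum_{t=m}^T\sum_{s=t-m}^t\big\langle\nabla_{x_s}L_t(x_{t-m}^t),x_s-u_s\big\rangle=\sum_{s=1}^T\langle h_s,x_s-u_s\rangle .
$$

By Theorem 1, the right side is at most $A(\sum_s\|h_s-\tilde h_s\|^2)^{1/2}$. Writing $\mu_t=\Phi'(Q_{t-k})$, we have

$$
h_s-\tilde h_s=\sum_{t\in I_s}\Delta^f_{t,s}+\int_0^{\Phi'(Q_T)}\sum_{t\in I_s,\ \mu_t>\theta}\Delta^g_{t,s}\;d\theta .
$$

Since $\mu_t$ is nondecreasing, the sum under the integral is empty or runs over a tail $\{t\in I_s:t\ge r\}$. Its norm is thus at most the maximum in the definition of $E_T^{\rm mem}(g^+)$. Minkowski's inequality now gives (6) with the memory errors. Taking $\Phi=0$ proves the unconstrained claim.

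Next, Cauchy–Schwarz and Assumption 3 give

$$
E_T^{\rm mem}(f)\le k\sum_{s=1}^T\sum_{t\in I_s}\|\Delta^f_{t,s}\|^2\le4kG^2T,
$$

and the same bound holds for $E_T^{\rm mem}(g^+)$. Appendix C used only (6), this estimate and the boundedness of $f_t$ and $g_t$, so its proofs apply unchanged. ∎
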